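# Optimal Policy Identification Has an Exponentially Small Error Exponent on Typical Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an asymptotically optimal algorithm for best policy identification recommends a wrong policy. Kone and Jamieson (2026) found the best rate $\Gamma_M$ at which the posterior error can decay in an episodic tabular MDP $M$. We show that attaining this rate exactly is costly on most MDPs. When $M$ is drawn from the flat prior, both $\Gamma_M$ and the error exponent of uniformly random exploration are at least $1/\mathrm{poly}(S,A,H)$. Yet for large $t$, every optimal algorithm recommends an $\Omega(H)$-suboptimal policy after $t$ episodes with probability at least $\exp(-tA^{-2S(H-2)})$. This exponent is roughly the inverse square of the number of policies, and we give an algorithm that nearly matches it. Likewise, every asymptotically optimal $\delta$-PAC algorithm runs for $A^{2S(H-2)}\log(1/\delta)$ episodes with probability at least $\delta^{\mathrm{poly}(S,A,H)}$. The cause is that a random MDP contains exponentially close ties between bad policies.

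## 1 INTRODUCTION

In best policy identification (BPI), an agent explores an unknown Markov decision process (MDP) with $S$ states and $A$ actions, in episodes of length $H$. It then names a policy that it believes to be optimal. Rewards collected along the way do not count.

Kone and Jamieson (2026) showed that a single constant $\Gamma_M$ governs two measures of performance. The posterior probability of a wrong optimal policy decays no faster than $e^{-t\Gamma_M}$, and a $\delta$-PAC algorithm needs about $\Gamma_M^{-1}\log(1/\delta)$ episodes. Their algorithm, PIPS, attains both limits without enumerating the deterministic policies.

Their experiments report a third measure, which their theorems do not cover: the fraction of runs in which the recommendation is right. This suggests a question.

> *If an algorithm contracts the posterior at the optimal rate, how fast can its probability of error decay on a typical MDP from the prior that defines this posterior?*

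The answer is that the best error exponent is $|\Pi_{\det}|^{-2+O(1/H)}$, where $\Pi_{\det}$ is the set of deterministic policies. The number of policies therefore returns as a statistical cost, even for algorithms that never list them.

The mechanism is as follows. The advantage of an action is a subset sum over the choices made at later stages. Among exponentially many continuation policies, some bad policy makes two actions almost equally good. If unlucky data make this policy look optimal, an optimal algorithm must devote almost every episode to breaking the tie. It does so by following the bad policy, and so it rarely tries the actions that would reveal the mistake.

### 1.1 Related Work

The max–min form of the optimal rate comes from bandits (Garivier and Kaufmann, 2016; Russo, 2016). Instance-dependent BPI was developed by Al Marjani and Proutiere (2021) and Wagenmaker et al. (2022), among others. Hu et al. (2026) study data collection in MDPs through large deviations. We know of no earlier result on the error exponents that are compatible with optimality in MDPs.

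**Error Probability of Optimal Algorithms.** Ariu et al. (2021) showed that in a $K$-armed bandit the frequentist exponent can be smaller than the posterior exponent by a factor of order $\log K$. The closest work is Komiyama et al. (2022). They bound error exponents by a change of measure, and show that fixed-confidence optimal algorithms can have arbitrarily poor exponents on specially chosen bandits. We take from them the idea of using a near-tie to starve the best arm. Jourdan et al. (2023) recover exponential decay by relaxing exact identification. Balagopalan et al. (2025) study tails of stopping times, and Fan and Glynn (2021) prove an analogous fragility for regret-optimal algorithms.

In a random bandit, the closest two arms are about $K^{-2}$ apart, so near-ties explain only a polynomial loss. The exponential loss on typical instances comes from the sequential structure. The proof must also deal with navigation, since an optimal explorer may play an action only to reach other states. Our search for near-ties adapts the second-moment analysis of number partitioning (Karmarkar et al., 1986) to sums whose coefficients depend on earlier choices.

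### 1.2 Main Contributions

- *Typical MDPs.* We determine the best error exponent of optimal algorithms on a random MDP, up to a factor $A^{O(S)}$ (Theorem 3). The errors in question lose a constant fraction of the optimal value.
- *Stopping times and trade-offs.* Optimal $\delta$-PAC algorithms run exponentially longer than their mean with probability polynomial in $\delta$ (Theorem 4). Giving up a fraction $\beta\ge A^{-2S}$ of the optimal rate buys an exponent of order $\beta$ and no more, up to polynomial factors (Theorem 5).
- *Instance-wise tools.* For MDPs with a known margin, we characterize the best exponent up to polynomial factors (Theorems 1 and 2). It is attained by a guard that can be added to any optimal sampling rule.

## 2 PROBLEM FORMULATION

We use the model of Kone and Jamieson (2026), with $S,A,H\ge2$. The *decision points* are $(s_{\rm init},1)$ and all $(s,h)$ with $2\le h\le H$. A *triplet* $x=(s,a,h)$ is a decision point together with an action. Playing $x$ gives a reward drawn from $\mathcal N(\mu_x,1)$ and an independent next state drawn from $p_x$. We omit the transition out of stage $H$, which affects no value.

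Let $\mathbf M$ be the set of MDPs with means in $(0,1)$. For $0<b<1/2$, let $\mathbf M_b$ contain those with means in $(b,1-b)$ and all transition probabilities above $b$. Let $\mathbf M_b^\star$ contain the MDPs $M\in\mathbf M_b$ with a unique optimal policy $\pi_M$.

**Advantages.** We identify a deterministic policy with the set of triplets it uses. The advantage of $y=(s,a,h)$ is $\alpha_M^\pi(y)\triangleq Q^\pi_h(s,a)-V_h^\pi(s)$. Define
$$g_M\triangleq\min_{y\notin\pi_M}|\alpha_M^{\pi_M}(y)|,\qquad \Delta_M\triangleq\min_{\pi\in\Pi_{\det}}\ \min_{y\notin\pi}|\alpha_M^\pi(y)|.$$
The first is the usual minimal gap. The second ranges over all policies, however bad.

Let $d_M^{\pi,y}(x)$ be the probability of visiting $x$ when playing $y$ and then following $\pi$, minus the same probability when following $\pi$ from $(s,h)$. Then $\alpha_M^\pi(y)=\sum_x d_M^{\pi,y}(x)\mu_x$.

**Prior and Posterior.** Under the *flat prior*, the means are uniform on $(0,1)$ and the transitions are $\mathrm{Dir}(1,\dots,1)$, all independently. After $t$ episodes, $\nu_t$ is the posterior, $n_t(x)$ is the number of visits to $x$, and $\hat M_t$ is the empirical MDP. Let $\bar\pi_t$ be a greedy policy of $\hat M_t$, found by backward induction.

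**Optimality Criteria.** Write $\mathrm{KL}_x(M,N)\triangleq\frac12(\mu_x^M-\mu_x^N)^2+\mathrm{KL}(p_x^M\Vert p_x^N)$. For $M\in\mathbf M_b^\star$, let $\mathrm{Alt}(M)$ be the set of MDPs in $\mathbf M$ with positive transitions in which $\pi_M$ is not optimal. Let $\Omega_M$ be the set of visitation probabilities of Markov policies, and set
$$F_M(w)\triangleq\inf_{N\in\mathrm{Alt}(M)}\sum_x w(x)\,\mathrm{KL}_x(M,N),\qquad \Gamma_M\triangleq\max_{w\in\Omega_M}F_M(w).$$

For $\beta\in[0,1/2]$, a sampling rule is *$\beta$-efficient on $\mathbf M_b$* if, under every $N\in\mathbf M_b^\star$, almost surely
$$\liminf_{t\to\infty}-\tfrac1t\log\nu_t(\mathrm{Alt}(N))\ge(1-\beta)\Gamma_N .$$
It is *optimal* if it is $0$-efficient. This is the property established for PIPS in the proof of Theorem 3 of Kone and Jamieson (2026).

An *anytime algorithm* is a sampling rule together with recommendations $\hat\pi_t\in\Pi_{\det}$ such that $\Pr_N(\hat\pi_t=\pi_N)\to1$ for every $N\in\mathbf M_b^\star$. Its *error exponents* $\underline e(M)$ and $\bar e(M)$ are the liminf and limsup of $-\frac1t\log\Pr_M(\hat\pi_t\ne\pi_M)$.

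An algorithm with stopping time $\tau$ is *$\delta$-PAC* if, on every MDP in $\mathbf M$, it stops with a suboptimal policy with probability at most $\delta$. Put $L\triangleq\log(1/\delta)$. A family of such algorithms is *asymptotically optimal on $\mathbf M_b$* if $\mathbb E_N[\tau_\delta]/L\to1/\Gamma_N$ for every $N\in\mathbf M_b^\star$.

**An Information-theoretic Limit.** Optimality on other instances constrains what an algorithm can achieve on $M$.

**Theorem 1.** *Let $M\in\mathbf M_{3b}^\star$ with $\Delta_M<b$. Every anytime algorithm that is optimal on $\mathbf M_b$ has $\bar e(M)\le\Delta_M^2/8$.*

Like all our negative results, this applies in particular to algorithms that are optimal on all of $\mathbf M$.

## 3 GUARDING AN OPTIMAL SAMPLING RULE

An optimal rule may neglect some actions when it faces a near-tie. Our guard accepts this only if the near-tie itself is well measured. Otherwise it adds episodes with uniformly random actions, which we call *uniform episodes*.

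Let $\hat\alpha_t(y)$ and $\hat d_t^{\,y}$ be the advantage and the vector $d$ for $\bar\pi_t$ in $\hat M_t$. Let $\hat g_t\triangleq\min_{y\notin\bar\pi_t}|\hat\alpha_t(y)|$ and $K\triangleq8SA^2H^4/b^4$. The *test passes* at time $t$ if all counts are positive, $\hat g_t>0$, and
$$\sum_x\frac{\hat d_t^{\,y}(x)^2}{n_t(x)}\le\frac Kt\cdot\frac{\hat\alpha_t(y)^2}{\hat g_t^2}\qquad\text{for all }y\notin\bar\pi_t. \tag{1}$$

> **Algorithm 1: Guarded identification**
>
> **Require:** a margin $b$ and a base sampling rule that is optimal on $\mathbf M_b$.
>
> **Repeat:**
> 1. Play one episode of the base rule.
> 2. Run the test on all the data.
> 3. If it fails, play one uniform episode, hidden from the base rule.
>
> **Recommendation at time $t$:** output $\bar\pi_r$, where $r$ is the last time in $[t/2,t]$ at which the test passed. If there is no such time, output $\bar\pi_t$.

The base rule can be PIPS or the plug-in rule of Lemma 8.

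**Computational Cost.** Each $\hat d_t^{\,y}$ comes from one forward recursion, so a test costs $O(S^3AH^2)$ operations.

## 4 MAIN THEORETICAL RESULTS

The guard preserves optimality and matches Theorem 1 up to a polynomial factor.

**Theorem 2.** *Algorithm 1 is an anytime algorithm that is optimal on $\mathbf M_b$. On every $M\in\mathbf M_b^\star$, it almost surely adds only finitely many uniform episodes, and $\underline e(M)\ge\Delta_M^2/(36SAH^3K)$.*

**Typical MDPs.** For the remaining theorems, $C$ and $C_0$ are large universal constants, and
$$H\ge3,\qquad S\ge C_0\log(AH),\qquad b=(SAH)^{-4},\qquad P=(SAH)^C .$$
They hold for every $M$ in a set $\mathcal T$ of prior probability at least $1-C/\sqrt S$. This set does not depend on the algorithm. Optimality and efficiency refer to $\mathbf M_b$.

**Theorem 3.** *Let $M\in\mathcal T$.*

1. *We have $\Gamma_M\ge1/P$. Uniform exploration with recommendation $\bar\pi_t$ has $\underline e(M)\ge1/P$.*
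2. *Every optimal anytime algorithm satisfies, for all large $t$,*
$$\Pr\nolimits_M\Big(V_0^\star-V_0^{\hat\pi_t}\ge\frac{H-2}{10}\Big)\ge\exp\big(-t\,A^{-2S(H-2)}\big).$$
3. *Algorithm 1 has $\underline e(M)\ge A^{-2S(H-1)}/P$.*

Here $V_0$ is the value at the initial state. Since $|\Pi_{\det}|=A^{1+S(H-1)}$, the best exponent among optimal algorithms is $|\Pi_{\det}|^{-2+O(1/H)}$.

Part 2 also covers the rule that recommends the optimal policy of a posterior draw. So under any optimal sampling rule, the posterior error $\nu_t(\mathrm{Alt}(M))$ decays almost surely at rate at least $1/P$, while its expectation decays at rate at most $A^{-2S(H-2)}$.

**Sample Complexity.** The same instances produce long runs in the fixed-confidence setting.

**Theorem 4.** *Let $M\in\mathcal T$.*

1. *Every asymptotically optimal $\delta$-PAC family satisfies, for all small $\delta$,*
$$\Pr\nolimits_M\big(\tau_\delta>A^{2S(H-2)}L\big)\ge\delta^{P}.$$
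2. *Let $\delta\le1/100$ and $\beta\in[0,1/2]$. Suppose a $\delta$-PAC algorithm satisfies $(1-\beta)\Gamma_N\mathbb E_N[\tau]\le\log\frac1{2.4\delta}$ for all $N\in\mathbf M_b^\star$. Then*
$$\Pr\nolimits_M(\tau>t)\ge\delta^P e^{-P\beta t}\qquad\text{whenever }PL\le t\le A^{2S}L.$$

In Part 1, the mean of $\tau_\delta$ is at most $(P+o(1))L$. Part 2 is non-asymptotic and applies to approximately optimal algorithms.

**The Price of Reliability.** The last result quantifies what a small loss of efficiency can buy.

**Theorem 5.** *Let $M\in\mathcal T$ and $\beta\in(0,1/2]$. Every $\beta$-efficient anytime algorithm has $\bar e(M)\le P\beta+A^{-2S}$. Interleaving an optimal rule with a fraction $\beta$ of uniform episodes, and recommending $\bar\pi_t$, is $\beta$-efficient and has $\underline e(M)\ge\beta/P$.*

## 5 DISCUSSION AND OPEN PROBLEMS

On most MDPs, exact asymptotic optimality lowers the error exponent from inverse-polynomial to exponentially small. A small constant share of forced exploration repairs this, whereas a vanishing share, as in PIPS, cannot. A vanishing share may still give stretched-exponential error bounds that are useful at practical horizons, and Theorem 3 does not exclude them.

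Our matching algorithm uses a known margin $b$. We do not know whether optimality on all of $\mathbf M$ forces a still smaller exponent. Our construction also uses positive transitions, which have prior probability one. Sparse MDPs and $\varepsilon$-optimal identification with $\varepsilon>0$ remain open.

## References

- Al Marjani, A. and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.
- Ariu, K., Kato, M., Komiyama, J., McAlinn, K. and Qin, C. (2021). Policy choice and best arm identification: asymptotic analysis of exploration sampling. arXiv:2109.08229.
- Balagopalan, K., Nguyen, T. N., Zhao, Y. and Jun, K.-S. (2025). Fixing the loose brake: exponential-tailed stopping time in best arm identification. *ICML*.
- Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97.
- Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
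- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Hu, M., Hu, J.-Q. and Zhou, E. (2026). Optimal data acquisition for reinforcement learning: a large deviations perspective. arXiv:2605.28675.
- Jourdan, M., Degenne, R. and Kaufmann, E. (2023). An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond. *NeurIPS*.
- Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Kone, C. and Jamieson, K. (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. *AISTATS*. arXiv:2605.03921.
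- Russo, D. (2016). Simple Bayesian algorithms for best arm identification. *COLT*.
- Wagenmaker, A., Simchowitz, M. and Jamieson, K. (2022). Beyond no regret: instance-dependent PAC reinforcement learning. *COLT*.

## A NOTATION AND TECHNICAL RESULTS

| Symbol | Definition |
|---|---|
| $D$ | $SAH$, a bound on the number of triplets |
| $B$ | $2AH^3/b$, so that $K=4DB/b^3$ |
| $P$ | $(SAH/b)^{C}$, where the universal $C$ may grow from line to line |
| $u$ | visitation probabilities of a uniform episode |
| $W_N^\beta$ | $\{w\in\Omega_N:F_N(w)\ge(1-\beta)\Gamma_N\}$ |
| $\Upsilon_t(N)$ | $\sum_x n_t(x)\,\mathrm{KL}_x(\hat M_t,N)$ |

The set $\Omega_N$ consists of the nonnegative solutions of the flow equations. The function $F_N$ is an infimum of linear functions, so $W_N^\beta$ is convex and compact. On $\mathbf M_b$ we have $u(x)\ge b/A$, and any two MDPs in $\mathbf M_b$ satisfy $\mathrm{KL}_x\le\frac12+\log\frac1b\le\frac1b$.

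### A.1 Perturbation of Advantages

**Lemma 6.** *Let $N$ have arbitrary real means and let $N'$ have means in $[0,1]$. Let $d=d_N^{\pi,y}$, and let $w\ge0$ be positive on the support of $d$. Then*
$$\big(\alpha_{N'}^\pi(y)-\alpha_N^\pi(y)\big)^2\le H^2\sum_x\frac{d(x)^2}{w(x)}\ \sum_x w(x)\,\mathrm{KL}_x(N,N').$$

*Proof.* Unrolling the Bellman equations from the two starting triplets gives
$$\alpha_{N'}^\pi(y)-\alpha_N^\pi(y)=\sum_x d(x)\Big[\mu_x^{N'}-\mu_x^N+(p_x^{N'}-p_x^N)\cdot V_{N'}^\pi\Big], \tag{A.1}$$
where $V_{N'}^\pi\in[0,H-1]^S$ is the value at the next stage. By Pinsker's inequality and Cauchy–Schwarz, the bracket has absolute value at most
$$\sqrt{2+(H-1)^2/2}\,\sqrt{\mathrm{KL}_x(N,N')}\le H\sqrt{\mathrm{KL}_x(N,N')}. \tag{A.2}$$
Cauchy–Schwarz over $x$ concludes. ∎

We always have $\sum_xd(x)^2\le\sum_x|d(x)|\le2H$.

With positive transitions, a policy is optimal exactly when it has no positive advantage. Hence, for $N\in\mathbf M_b^\star$, we have $F_N=\min_{y\notin\pi_N}F_{N,y}$, where $F_{N,y}$ restricts the infimum to alternatives $N'$ with $\alpha_{N'}^{\pi_N}(y)>0$. Each $F_{N,y}$ is concave, homogeneous and nondecreasing. It depends only on the weights of $y$ and of the triplets of $\pi_N$. Lemma 6 gives
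$$F_{N,y}(u)\ge\alpha_N^{\pi_N}(y)^2/B,\qquad\text{so}\qquad\Gamma_N\ge g_N^2/B. \tag{A.3}$$

### A.2 Posterior Contraction and Allocations

The next lemma is a Laplace argument in the style of Russo (2016).

**Lemma 7.** *Let $N\in\mathbf M_b^\star$. For any sampling rule, the following holds almost surely under $N$. Along every subsequence on which $n_t/t\to w$, we have $w\in\Omega_N$ and $-\frac1t\log\nu_t(\mathrm{Alt}(N))\to F_N(w)$.*

*Proof.* We start with a deterministic fact. Suppose $w_i\to w$, the models $M_i$ have bounded means, and their parameters at $x$ tend to those of $N$ whenever $w(x)>0$. Put
$$f_i=\sum_xw_i(x)\mathrm{KL}_x(M_i,\cdot),\qquad f=\sum_{x:w(x)>0}w(x)\mathrm{KL}_x(N,\cdot).$$
Then $f_i\to f$ locally uniformly in the interior of $\mathbf M$, and
$$\inf_{\mathrm{Alt}(N)}f_i\to F_N(w). \tag{A.4}$$
Pointwise convergence gives the upper bound in (A.4). For the lower bound, take near-minimizers $N_i$, and pass to a subsequence converging to some $N'$ in the closure of $\mathbf M$. Lower semicontinuity of KL gives $\liminf f_i(N_i)\ge f(N')$. The function $f$ is continuous as a map into $[0,\infty]$, so $f(N')=\lim f(N_i)\ge F_N(w)$.

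By the strong law at each triplet, this fact applies to $(n_t/t,\hat M_t)$. The vector $n_t/t$ satisfies the flow equations of $\hat M_t$, so $w\in\Omega_N$.

The posterior density is proportional to $e^{-\Upsilon_t}=e^{-tf_t}$. Its integral over $\mathrm{Alt}(N)$ is at most $e^{-tF_N(w)+o(t)}$ by (A.4). It is at least $e^{-tF_N(w)-o(t)}$, because $\mathrm{Alt}(N)$ is open and the convergence is locally uniform. Its integral over $\mathbf M$ is $e^{o(t)}$, because $f_t\ge0$ and $f(N)=0$. ∎

So a rule is $\beta$-efficient exactly when, for every $N\in\mathbf M_b^\star$, almost surely all limit points of $n_t/t$ lie in $W_N^\beta$.

**Lemma 8.** *There is a sampling rule that is optimal on $\mathbf M_b$.*

*Proof.* After $t$ episodes, play a uniform episode if $t$ is a perfect square or $\hat M_t\notin\mathbf M_b^\star$. Otherwise play a Markov policy $\rho_t$ whose visitation probabilities in $\hat M_t$ maximize $F_{\hat M_t}$.

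Under $N\in\mathbf M_b^\star$, we have $\hat M_t\to N$ almost surely, so eventually $\mathrm{Alt}(\hat M_t)=\mathrm{Alt}(N)$. By (A.4), every limit point of $(\rho_t)$ achieves at least the value of $F_N$ achieved by any fixed policy. The visitation probabilities of $\rho_t$ in $N$ therefore approach the convex set $W_N^0$. By the martingale strong law, so does $n_t/t$. ∎

### A.3 Concentration

If $\Upsilon_r(M)>v$, then the reward part or the transition part of some triplet exceeds $v/(2D)$. Apply the Gaussian tail bound and the method of types, with a union bound over triplets and sample sizes. This gives
$$\Pr\nolimits_M\big(\exists r\le t:\Upsilon_r(M)>v\big)\le Dt\big(2+(t+1)^S\big)e^{-v/(2D)}. \tag{A.5}$$

**Lemma 9.** *Let $M\in\mathbf M_b^\star$. The probability that at least $m$ of the first $t$ episodes are uniform and $\bar\pi_t\ne\pi_M$ is at most $\exp\big(-mg_M^2/(8DB)+O(\log t)\big)$.*

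*Proof.* The uniform episodes can be read from an i.i.d. sequence. By a Chernoff bound, the first $m$ of them visit every triplet at least $mb/(2A)$ times, except with probability $De^{-mb/(8A)}$.

Suppose they do, and that $\Upsilon_t(M)\le mg_M^2/(4B)$. Apply Lemma 6 with $(N,N',w)=(\hat M_t,M,n_t)$. Each advantage of $\pi_M$ has squared error at most $2B\Upsilon_t(M)/m<g_M^2$, so $\bar\pi_t=\pi_M$. Conclude by (A.5), noting that $g_M\le H$ implies $g_M^2/(8DB)\le b/(8A)$. ∎

## B DECOY MDPS

### B.1 Construction

Fix $M\in\mathbf M_{3b}$, a deterministic policy $\pi$, and a triplet $y_0\notin\pi$ at a decision point $z$ of stage $h$. Call $y_0$ and the triplet of $\pi$ at $z$ by the names $x^+$ and $x^-$, in either order. Let $R$ consist of $x^+$, $x^-$ and the triplets of $\pi$ at stages after $h$. Put
$$\alpha\triangleq|\alpha_M^\pi(y_0)|,\qquad\kappa\triangleq\min_{x\in R}|d_M^{\pi,y_0}(x)|.$$
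Assume that $\alpha\le b$, and let $\xi>0$ satisfy
$$\theta\triangleq\sqrt B\,\xi\le\min(b,\kappa/2). \tag{B.1}$$

The *decoy* $N$ is obtained from $M$ in three steps.

1. Shift the means of $x^+$ and $x^-$ by opposite amounts so that $Q^\pi(x^+)-Q^\pi(x^-)=\xi$. Each shift has size at most $(\alpha+\xi)/2\le b$.
2. Turn every triplet outside $R$ that lies at $z$ or after stage $h$ into a *copy*. Its *original* is $x^+$ if it lies at $z$, and otherwise the triplet of $\pi$ at the same decision point. A copy has the transition of its original and a mean that is lower by $b$.
3. At all remaining decision points, choose greedy actions by backward induction in the current MDP. Lower the means of the other actions there by $\theta$. This changes no optimal value.

Then $N\in\mathbf M_b^\star$. Its optimal policy $\pi_N$ uses $x^+$ and agrees with $\pi$ after stage $h$. The gap of $x^-$ is $\xi$, the gap of each copy is $b$, and all other gaps are at least $\theta$. The transitions on $R$ are unchanged, so $d_N^{\pi_N,x^-}=\pm d_M^{\pi,y_0}$.

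The decoy differs substantially from $M$ only on the copies. Copies offer no help with navigation, and we now show that efficient allocations avoid them.

### B.2 Efficient Allocations in a Decoy

**Proposition 10.** *We have $\xi^2/B\le\Gamma_N\le\xi^2/8$. For every $\beta\in[0,1/2]$,*
$$E_\beta\triangleq\max_{w\in W_N^\beta}\sum_xw(x)\,\mathrm{KL}_x(N,M)\le\frac{(\alpha+\xi)^2}8+P\Big(\xi^2+\frac\beta{\kappa^2}\Big).$$

*Proof.* Write $\Gamma=\Gamma_N$ and $F_y=F_{N,y}$. The lower bound on $\Gamma$ is (A.3). Moving the means of $x^+$ and $x^-$ by just over $\xi/2$ each gives an alternative, so $\Gamma\le\xi^2/8$.

Fix $w\in W_N^\beta$. Moving only one of these two means shows that $F_N(w)\le w(x^\pm)\xi^2/2$. Hence $w(x^\pm)\ge\Gamma/\xi^2$.

**Moving mass to the originals.** Call a copy *heavy* if its weight exceeds $m\triangleq H^2\xi^2/b^2$. Obtain $w'$ by moving half the weight of each heavy copy to its original. The flow equations are preserved, so $w'\in\Omega_N$.

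Every decision point has total weight at least $b$, and (B.1) gives $Am\le b/2$. Therefore
$$w'(x)\ge b/4\quad\text{for }x\in R\setminus\{x^\pm\},\qquad w'(x^\pm)\ge\Gamma/\xi^2. \tag{B.2}$$

For a heavy copy $y$, the vector $d_N^{\pi_N,y}$ equals $1$ at $y$, $-1$ at its original, and $0$ elsewhere. Both triplets have $w'$-weight at least $m/2$. Lemma 6 then gives $F_y(w')\ge b^2m/(4H^2)=\xi^2/4>\Gamma$. For every other $y\notin\pi_N$, monotonicity gives $F_y(w')\ge F_y(w)$. So $F_N(w')\ge(1-\beta)\Gamma$.

**The near-tie gains little.** Let $\lambda\in(\beta,1)$ and $w''=(1-\lambda)w'+\lambda u$. For $y\ne x^-$, (A.3) gives $F_y(u)\ge\xi^2\ge8\Gamma$. By concavity,
$$F_y(w'')\ge\big((1-\lambda)(1-\beta)+8\lambda\big)\Gamma>\Gamma.$$
Since $F_N(w'')\le\Gamma$, we must have $(1-\lambda)F_{x^-}(w')\le F_{x^-}(w'')\le\Gamma$. Letting $\lambda\downarrow\beta$ gives
$$F_{x^-}(w')\le\Gamma/(1-\beta). \tag{B.3}$$

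**The closest model that closes the gap.** Consider the models that agree with $N$ outside $R$, have means in $[0,1]$, and satisfy $\alpha^{\pi_N}(x^-)\ge0$. They form a compact set. Let $N'$ minimize the lower semicontinuous function $J=\sum_{x\in R}w'(x)\mathrm{KL}_x(N,\cdot)$ on this set.

We have $J(N')\le F_{x^-}(w')\le2\Gamma$. By (B.2),
$$\mathrm{KL}_x(N,N')\le\xi^2/b\qquad\text{for all }x\in R. \tag{B.4}$$
So $N'$ has positive transitions, and its means differ from those of $N$ by less than $b$. It is thus an interior point of $\mathbf M$.

Raising the mean of $x^-$ in $N'$ by any small amount gives an alternative to $N$. Hence $\sum_xw(x)\mathrm{KL}_x(N,N')\ge(1-\beta)\Gamma$. Since $w'\ge w$ on $R$, this and (B.3) give
$$J(N')\ge\frac\Gamma2,\qquad\sum_{x\in R}(w'-w)(x)\,\mathrm{KL}_x(N,N')\le\frac{\Gamma}{1-\beta}-(1-\beta)\Gamma\le3\beta\Gamma. \tag{B.5}$$

**This model moves every triplet of $R$.** Let $d'=d_{N'}^{\pi_N,x^-}$. By (B.4) and Pinsker's inequality, each transition moves by at most $\xi/\sqrt{2b}$ in total variation. Coupling trajectories shows that each entry of $d$ moves by at most $2H\xi/\sqrt{2b}\le\theta$. So $|d'(x)|\ge\kappa/2$ on $R$.

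The constraint has derivative $1$ in the mean of $x^-$. There is therefore a multiplier $\Lambda\ge0$ with $\nabla J=\Lambda\nabla\alpha^{\pi_N}(x^-)$ at $N'$. The function $J$ is convex and $J(N)=0$, so
$$\frac\Gamma2\le\langle\nabla J,N'-N\rangle=\Lambda\big\langle\nabla\alpha^{\pi_N}(x^-),N'-N\big\rangle\le\Lambda\,\frac{2H^2\xi}{\sqrt b}.$$
For the last step, the directional derivative is the right side of (A.1) with $d'$ in place of $d$. We bounded it using (A.2), (B.4) and $\sum_x|d'(x)|\le2H$.

Stationarity in the mean of $x\in R$ reads $w'(x)(\mu_x^{N'}-\mu_x^N)=\Lambda d'(x)$. Since $w'(x)\le1$ and $\Gamma\ge\xi^2/B$,
$$\mathrm{KL}_x(N,N')\ge\frac{\Lambda^2\kappa^2}8\ge\frac{\Gamma\,b\kappa^2}{128H^4B}.$$
The sum $\sum_{x\in R}(w'-w)(x)$ is half the total weight of the heavy copies. By (B.5), that total is at most $768H^4B\beta/(b\kappa^2)$.

**Conclusion.** We now bound $\sum_xw(x)\mathrm{KL}_x(N,M)$. Step 1 contributes at most $(\alpha+\xi)^2/8$, because $w(x^+)+w(x^-)\le1$. Step 3 contributes at most $H\theta^2/2$. Each copy has $\mathrm{KL}_x(N,M)\le1/b$, and the copies have total weight at most $Dm+768H^4B\beta/(b\kappa^2)$. ∎

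## C ERROR AND STOPPING TIME LOWER BOUNDS

We use the change-of-measure inequality of Kaufmann et al. (2016), which follows from the chain rule and data processing. For a bounded stopping time $\sigma$ and an event $G$ determined at time $\sigma$,
$$\Pr\nolimits_N(G)\log\frac1{\Pr_{N'}(G)}\le\sum_x\mathbb E_N[n_\sigma(x)]\,\mathrm{KL}_x(N,N')+\log2. \tag{C.1}$$

We also use the lower bound in Appendix B of Kone and Jamieson (2026). If a $\delta$-PAC algorithm has $\mathbb E_N[\tau]<\infty$, then $w=\mathbb E_N[n_\tau]/\mathbb E_N[\tau]$ belongs to $\Omega_N$ and
$$\mathbb E_N[\tau]\,F_N(w)\ge\log\tfrac1{2.4\delta}. \tag{C.2}$$

**Lemma 11.** *Let $N$ be a decoy for $M$.*

1. *Every anytime algorithm that is $\beta$-efficient on $\mathbf M_b$ has $\Pr_M(\hat\pi_t=\pi_N)\ge e^{-(E_\beta+o(1))t}$.*
2. *Let $\xi\ge\alpha$ and $\delta\le1/100$. Suppose a $\delta$-PAC algorithm has $(1-\beta)\Gamma_N\mathbb E_N[\tau]\le\log\frac1{2.4\delta}$. Then, for $t=L/\xi^2$,*
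$$\Pr\nolimits_M(\tau>t)\ge\exp\big(-P(L+\beta t/\kappa^2)\big).$$

*Proof.* For Part 1, Lemma 7 and the reverse Fatou lemma give
$$\limsup_{t\to\infty}\frac1t\sum_x\mathbb E_N[n_t(x)]\,\mathrm{KL}_x(N,M)\le E_\beta.$$
Apply (C.1) to $G=\{\hat\pi_t=\pi_N\}$, whose probability under $N$ tends to one.

For Part 2, let $\sigma=\min(\tau,\lfloor t\rfloor)$. Obtain $N^-$ from $N$ by raising the mean of $x^-$ by $\xi$ and lowering that of $x^+$ by $\xi$. The policy $\pi_N$ is not optimal in $N^-$, and each episode contributes at most $\xi^2/2$ to the divergence. By (C.1),
$$\Pr\nolimits_N(\tau\le t,\ \hat\pi_\tau=\pi_N)\,L\le L/2+\log2.$$
Hence $\Pr_N(\tau>t)\ge\frac12-\frac{\log2}L-\delta\ge\frac13$.

By (C.2) and the hypothesis, $\mathbb E_N[n_\tau]/\mathbb E_N[\tau]\in W_N^\beta$. Also $\mathbb E_N[\tau]\le2L/\Gamma_N\le2Bt$. Applying (C.1) with $N'=M$ gives
$$\log\frac1{\Pr_M(\tau>t)}\le6BtE_\beta+3\log2.$$
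Since $\alpha\le\xi$, Proposition 10 gives $tE_\beta\le P(L+\beta t/\kappa^2)$. ∎

**Proof of Theorem 1.** Let $(\pi,y_0)$ attain $\Delta_M$, and name the two triplets so that $x^+\notin\pi_M$.

For $x\in R$, the entry $d^{\pi,y_0}(x)$ is a polynomial in the transitions. It is not identically zero: send the two branches along disjoint deterministic paths, one of them through $x$. So $M$ is a limit of models $M'\in\mathbf M_{3b}$ with $\kappa>0$ and $\alpha'\triangleq|\alpha_{M'}^\pi(y_0)|<b$.

Let $N$ be a decoy for $M'$, so that $\pi_N\ne\pi_M$. We have $|\mathrm{KL}_x(N,M)-\mathrm{KL}_x(N,M')|\le\omega$, where $\omega\to0$ as $M'\to M$, uniformly in $x$ and $N$. The proof of Lemma 11(1) and Proposition 10 give
$$\bar e(M)\le(\alpha'+\xi)^2/8+P\xi^2+H\omega.$$
Let $\xi\to0$, and then $M'\to M$. ∎

## D ANALYSIS OF THE GUARD

We prove Theorem 2. Fix $M\in\mathbf M_b^\star$.

**Optimal allocations pass the test.** Let $w\in W_M^0$. We first show that $w(x)\ge b\Gamma_M$ for every $x$.

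- If $x\notin\pi_M$, give it the parameters of the optimal triplet at its decision point, with a slightly larger mean.
- If $x\in\pi_M$, give it the parameters of another triplet at its decision point, with a slightly smaller mean.

In both cases we obtain an alternative of cost at most $w(x)/b$, which proves the claim.

Now fix $y\notin\pi_M$, and write $\alpha=|\alpha_M^{\pi_M}(y)|$ and $d=d_M^{\pi_M,y}$. If $\alpha<b|d(x)|$, shifting the mean of $x$ by just over $\alpha/|d(x)|$ gives an alternative. Then $\Gamma_M\le w(x)\alpha^2/(2d(x)^2)$. Otherwise $d(x)^2\le\alpha^2/b^2$. In both cases, $d(x)^2/w(x)\le\alpha^2/(b^3\Gamma_M)$. By (A.3),
$$\sum_x\frac{d(x)^2}{w(x)}\le\frac K4\cdot\frac{\alpha^2}{g_M^2}. \tag{D.1}$$

**The guard preserves optimality.** By Lemma 7, the frequencies of the base rule approach $W_M^0$ almost surely. In particular $\hat M_t\to M$, so the recommendations are eventually correct.

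At least half of all episodes belong to the base rule. By (D.1), the ratio of the left side of (1) to its right side has limsup at most $1/2$. The test therefore fails only finitely often. So $n_t/t$ also approaches $W_M^0$, and Lemma 7 gives optimality.

**Error probability.** We may assume $\Delta_M>0$. Put $c=\Delta_M^2/(18H^2K)$. By (A.5), we have $\Upsilon_r(M)\le ct$ for all $r\le t$, except with probability $e^{-ct/(2D)+O(\log t)}$.

On this event, suppose the test passes at some $r\in[t/2,t]$. Lemma 6 and (1) give, for all $y\notin\bar\pi_r$,
$$\big|\alpha_M^{\bar\pi_r}(y)-\hat\alpha_r(y)\big|\le H\sqrt{2cK}\,\frac{|\hat\alpha_r(y)|}{\hat g_r}=\frac{\Delta_M}3\cdot\frac{|\hat\alpha_r(y)|}{\hat g_r}.$$
Take $y$ attaining $\hat g_r$. Its true advantage has absolute value at least $\Delta_M$, so $\hat g_r\ge2\Delta_M/3$. Every error is then at most $|\hat\alpha_r(y)|/2$. All true advantages of $\bar\pi_r$ are therefore negative, and $\bar\pi_r=\pi_M$.

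If no test passes in $[t/2,t]$ and $t$ is large, at least $\lfloor t/5\rfloor$ episodes were uniform, and Lemma 9 applies. Altogether,
$$\underline e(M)\ge\min\Big(\frac c{2D},\frac{g_M^2}{40DB}\Big)=\frac{\Delta_M^2}{36DH^2K}.\qquad∎$$

## E NEAR-TIES IN A RANDOM MDP

In this section $M$ is drawn from the flat prior, $H\ge3$ and $S\ge C_0\log(AH)$. Implied constants are universal. For any fixed $c,C>0$, taking $C_0$ large ensures $(SAH)^C\le e^{cS}$.

**Proposition 12.** *Fix $1\le k\le H-2$, and put $h=H-k$ and $\eta=1/(S^3H)$. With probability $1-O(S^{-1/2})$, there are a policy $\pi$ and a triplet $y_0\notin\pi$ at stage $h$ such that:*

- *(a) $|\alpha_M^\pi(y_0)|\le A^{-Sk}$;*
- *(b) the quantity $\kappa$ of Section B.1 is at least $\eta^k$;*
- *(c) after any triplet at any stage $h,\dots,H-1$, the expected reward of $\pi$ at the next stage is at most $0.55$.*

*Proof.* Let $n=A^{Sk}$. A *candidate* $(s,\pi)$ consists of a state $s$ and one of the $n$ policies on stages $h+1,\dots,H$. We let $\pi$ play action $1$ at all earlier stages, and set $y_0=(s,2,h)$.

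Let $d_j\in\mathbb R^S$ list the entries of $d_M^{\pi,y_0}$ on the triplets of $\pi$ at stage $h+j$. Then $d_1=p_{(s,2,h)}-p_{(s,1,h)}$, and $d_{j+1}$ is $d_j$ times the transition matrix of $\pi$ at stage $h+j$. The entries of each $d_j$ sum to zero. The advantage equals $\zeta_s+Y^{s,\pi}$, where
$$\zeta_s=\mu_{(s,2,h)}-\mu_{(s,1,h)},\qquad Y^{s,\pi}=\sum_{j=1}^k\sum_{s'}d_j(s')\,\mu_{(s',\pi(s',h+j),h+j)}.$$

Call a candidate *good* if (c) holds and $|d_j(s')|\ge\eta^j$ for all $j$ and $s'$. Let $Z$ count the good candidates with $|\zeta_s+Y^{s,\pi}|\le1/n$. It suffices to show that $Z>0$ with the stated probability.

The variables $\zeta_s$ are independent, with density $(1-|\cdot|)_+$. They are also independent of all the $Y^{s,\pi}$ and of goodness.

**First moment.** Fix a candidate. A transition probability has law $\mathrm{Beta}(1,S-1)$, whose density is at most $S$. Given that the bounds on the $d_i$ hold for $i<j$, we thus have $\Pr(|d_j(s')|<\eta^j)\le2\eta S$. So these bounds fail with probability at most $2\eta S^2k\le2/S$.

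For (c), write a transition vector as normalized i.i.d. exponentials $(G_{s'})$. Failure at a given triplet means $\sum_{s'}G_{s'}(U_{s'}-0.55)>0$, with independent uniforms $U_{s'}$. The summands have negative mean and an exponential moment. This event therefore has probability at most $e^{-c_1S}$, for a universal $c_1>0$. By a union bound, a candidate is good with probability $1-O(1/S)$.

The coordinate variances of a transition vector sum to at most $1/S$, and $d_j$ sums to zero. Hence $\mathbb E\Vert d_1\Vert_2^2\le2/S$ and $\mathbb E\Vert d_{j+1}\Vert_2^2\le\mathbb E\Vert d_j\Vert_2^2/S$. Given the transitions, $Y^{s,\pi}$ has mean zero and variance $\frac1{12}\sum_j\Vert d_j\Vert_2^2$. So $\mathbb E|Y^{s,\pi}|\le S^{-1/2}$.

Integrating over $\zeta_s$ now gives
$$\mathbb EZ\ge Sn\cdot\frac2n\Big(\Pr(\text{good})-\mathbb E|Y^{s,\pi}|-\frac1n\Big)\ge2S\big(1-O(S^{-1/2})\big).$$

**Second moment.** Two candidates with different states are both counted with probability at most $4/n^2$. Such pairs contribute at most $4S^2$ to $\mathbb EZ^2$. The diagonal contributes at most $2S$.

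Now consider $(s,\pi)$ and $(s,\pi')$ with $\pi\ne\pi'$. If both are counted, then $|Y^{s,\pi}-Y^{s,\pi'}|\le2/n$. Define $f(\pi,\pi')$ by
$$\Pr\big((s,\pi)\text{ good},\ |Y^{s,\pi}-Y^{s,\pi'}|\le2/n\big)=\tfrac4n\,f(\pi,\pi').$$
After integrating over $\zeta_s$, these pairs contribute at most $8S\bar f$, where $\bar f=n^{-2}\sum_{\pi\ne\pi'}f(\pi,\pi')$. We bound $f$ in two ways.

First, suppose the policies differ at stage $h+j$. Some mean at that stage appears in $Y^{s,\pi}$ but not in $Y^{s,\pi'}$. Its coefficient depends only on the transitions, and goodness requires it to have size at least $\eta^j$. Conditioning on everything except this mean gives $f\le\eta^{-j}$.

Second, suppose they differ at stage $h+1$ on a set $I$ of $m=\lceil S/4\rceil$ states. By Ball (1986), a sum $\sum_ia_iU_i$ of independent uniforms on $(0,1)$ has density at most $\sqrt2/\Vert a\Vert_2$. Put $X=\sum_{s'\in I}|d_1(s')|$. Given the transitions, $Y^{s,\pi}-Y^{s,\pi'}$ then has density at most $\sqrt{2S}/X$.

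Any $m$ coordinates of a transition vector have joint density at most $S^m$. An $\ell_1$-ball of radius $r$ in $\mathbb R^m$ has volume $(2r)^m/m!$. So $\Pr(X\le r)\le(8er)^m$, which gives $\mathbb E[1/X]\le16e$. In this case $f=O(\sqrt S)$.

By Hoeffding's inequality, at most a fraction $e^{-S/8}$ of the pairs differ at fewer than $S/4$ states of stage $h+1$. At most a fraction $A^{-S(j-1)}$ first differ at stage $h+j$. Therefore
$$\bar f\le O(\sqrt S)+e^{-S/8}\eta^{-1}+\sum_{j\ge2}A^{-S(j-1)}\eta^{-j}=O(\sqrt S).$$

We obtain $\mathbb EZ^2\le4S^2+O(S^{3/2})$. Finally, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-O(S^{-1/2})$. ∎

**Lemma 13.** *Let $b=D^{-4}$. With probability $1-O(1/S)$, all of the following hold.*

- *$M\in\mathbf M_{3b}^\star$, $g_M\ge D^{-2}$ and $\Delta_M\ge D^{-2}A^{-S(H-1)}$.*
- *After any triplet before stage $H$, playing the action with the largest mean gives expected reward at least $0.65$ at the next stage.*

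*Proof.* A union bound gives $\Pr(M\notin\mathbf M_{3b})\le6bD+3bS^2D=O(1/S)$.

Fix a decision point, two actions, and a continuation policy that is either fixed or optimal. Given all parameters except the mean of one of the two actions, the difference of their $Q$-values has density at most one. Union bounds give
$$\Pr(g_M\le v)\le SHA^2v,\qquad\Pr(\Delta_M\le v)\le SHA^2A^{S(H-1)}v.$$

The last claim is proved like (c) above. The largest mean at a decision point is at least the maximum of two uniforms, whose expectation is $2/3>0.65$. ∎

## F GUARANTEES ON TYPICAL MDPS

Let $\mathcal T$ be the event on which Lemma 13 holds and Proposition 12 holds for both $k=1$ and $k=H-2$. Its probability is $1-O(S^{-1/2})$. Fix $M\in\mathcal T$.

For each of these two values of $k$, we build *depth-$k$ decoys* from the pair given by Proposition 12, choosing $x^+\notin\pi_M$. For large $C_0$, we have $A^{-S}\le b\eta/(2\sqrt B)$. Hence $\alpha\le b$, and (B.1) holds for every $\xi\le A^{-Sk}$. At depth one, it also holds for every $\xi\le b\eta/(2\sqrt B)$.

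**Proof of Theorem 3.** Part 1 follows from (A.3), Lemma 9 and $g_M\ge D^{-2}$. Part 3 follows from Theorem 2 and Lemma 13.

For Part 2, let $N$ be a decoy of depth $H-2$. By property (c), $\pi_N$ earns at most $0.55$ in $M$ at each stage $3,\dots,H$. The policy that follows $\pi_N$ for two stages and then plays the largest mean earns at least $0.65$ at each of them. So $\pi_N$ loses at least $(H-2)/10$ in $M$.

For small $\xi$, Proposition 10 gives $E_0\le A^{-2S(H-2)}/2$. Lemma 11(1) concludes. ∎

**Proof of Theorem 4.** For Part 1, take the decoy $N$ of depth $H-2$ with $\xi=A^{-S(H-2)}$. Put
$$\beta_\delta=1-\frac{\log(1/(2.4\delta))}{\Gamma_N\,\mathbb E_N[\tau_\delta]}.$$
This is nonnegative by (C.2), and it tends to zero by asymptotic optimality. In Lemma 11(2), we have $t=A^{2S(H-2)}L$, and $\beta_\delta t/\kappa^2\le L$ for small $\delta$. The claim follows.

For Part 2, take the depth-one decoy with $\xi=\sqrt{L/t}$. The range of $t$ ensures $\alpha\le A^{-S}\le\xi\le b\eta/(2\sqrt B)$. Apply Lemma 11(2) with $\kappa\ge\eta$. ∎

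**Proof of Theorem 5.** Use depth-one decoys in Lemma 11(1) and Proposition 10, and let $\xi\to0$. This gives $\bar e(M)\le A^{-2S}/8+P\beta/\eta^2$, which is the first claim.

For the second, make episode $t$ uniform whenever $\lfloor\beta t\rfloor>\lfloor\beta(t-1)\rfloor$. Give the other episodes to an optimal rule that sees only its own data. Under any $N\in\mathbf M_b^\star$, each limit point of $n_t/t$ has the form $(1-\beta)w+\beta u$ with $w\in W_N^0$. It therefore lies in $W_N^\beta$, and Lemma 7 gives $\beta$-efficiency. Lemma 9 shows that $\bar\pi_t$ is consistent and that $\underline e(M)\ge\beta g_M^2/(8DB)\ge\beta/P$. ∎
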